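# The exact limits of resampling for long-tailed regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Resampling methods for long-tailed regression try to turn a skewed sample into one that any learner can treat as balanced. We determine how far this is possible. Suppose that the label density vanishes like $y^\kappa$, and that the density of the features $x\in[0,1]^d$ given the label is $\alpha$-smooth in $x$ and $\beta$-smooth in $y$, with $\beta>1$. From $n$ observations, the largest i.i.d. balanced sample that any procedure can imitate in total variation has order

$$n^{\frac{2\gamma+1}{2\gamma+1+\kappa}},\qquad \gamma=\frac{\beta(1+v)}{1+\beta v},\qquad v=\frac{(d/\alpha-2)_+}{\kappa+4}.$$

A logarithmic gap remains only when $d=2\alpha$. The optimum is attained in nearly linear time by an under-sampler that creates no new features. It moves labels into the tail and lets one neighbor in feature space guide each acceptance. Classical under-sampling, label interpolation, and all selection rules that ignore the features lose a power of $n$. When $d>2\alpha$, so does every over-sampler that draws i.i.d. from a fitted generative model. In that regime the optimum itself is polynomially smaller than two-point arguments predict.

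**Keywords:** long-tailed regression; under-sampling; over-sampling; bagging; Le Cam deficiency; minimax lower bounds

## 1. Introduction

In long-tailed regression, the labels of greatest interest are those seen least often, so performance is measured by a risk that weights all label values equally [1, 2]. One can modify the learner or modify the data. The appeal of modifying the data is that, once they look balanced, any regression, validation or inference procedure applies unchanged.

Two kinds of methods compete. Over-samplers add synthetic pairs by interpolation, perturbation or a generative model [3–5]. Under-samplers discard pairs with frequent labels. Hang, Wen and Lin [1] observed that earlier under-samplers leave the labels non-uniform. They accept pairs with probability inversely proportional to a histogram estimate of the label density, and they bag $k$-nearest neighbor regressors to recover discarded information. Their analysis concerns one learner and assumes that the joint density is bounded away from zero, which excludes a vanishing tail. This leaves two basic questions. How much balanced data can be made from a sample whose tail does vanish? Which kind of method makes the most?

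Existing theory mostly treats a fixed task. Under-sampling is minimax optimal for nonparametric binary classification [6], and the bias of synthetic minority samples is analyzed in [7, 8]. Importance-weighted kernel regression under target shift is studied in [9, 10]. For linear functionals without overlap, the difficulty is governed by a two-point modulus of continuity [11]. The task-independent criterion used here is Le Cam's deficiency [12]. The closest work is on sample amplification [13, 14], which applies that criterion to enlarging a sample from an unchanged distribution. Rebalancing must also supply labels in a range where there are almost no data.

The contributions are as follows.

(i) **The exact capacity.** We find the order of the largest balanced sample that any resampler can produce (Theorems 4.3 and 4.4). There is a phase transition at $d=2\alpha$.

(ii) **An optimal algorithm.** *Neighbor-guided under-bagging* (NGU) attains this order. It needs neither smoothness nor an estimate of the label density, and it uses each observed feature vector at most once.

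(iii) **Limits of the existing approaches.** We find the capacities of interpolating and of feature-blind resamplers. We show that generative over-samplers are polynomially suboptimal for $d>2\alpha$, and find their exact capacity for $d>4\alpha$ (Theorem 4.5).

Several ingredients have earlier sources. Transferring observations to nearby design points appears in [15]. Replacing an unknown acceptance probability by a bounded random estimate is the idea of Bernoulli factories [16]. Our estimate is a one-step correction in the sense of [17], and rejection with a learned density ratio is used in [18]. Collision counts are a standard uniformity test [19]. A smoothness threshold at half the dimension is familiar from asymptotic equivalence; see [20] for dimension one.

## 2. Preliminaries

### 2.1. Notations

Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $d,\alpha,\beta,\kappa,L$ of Section 4. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. We write $\operatorname{avg}_S$ for the average under the uniform distribution on $S$, and $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$.

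Let $\mathrm{TV}$ denote total variation distance and let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use these standard facts:

- $\mathrm{TV}\le H$, and $H^2$ is subadditive over product measures.
- If $mH^2(P,P')\to\infty$, then $\mathrm{TV}(P^m,P'^m)\to1$.
- Poisson processes with intensities $f$ and $f'$ satisfy $H^2\le\int(\sqrt f-\sqrt{f'})^2$.

### 2.2. Long-tailed regression problem

The data $D_n$ consist of $n$ i.i.d. pairs from a distribution $P$ on $[0,1]^d\times[0,1]$ with density $p_Y(y)p(x|y)$. The *balanced distribution* $P^b$ has joint density $p(x|y)$, so its labels are uniform. The balanced risk of [1] is

$$\mathbb E_P\frac{(Y-f(X))^2}{p_Y(Y)}=\mathbb E_{P^b}(Y-f(X))^2 .$$

### 2.3. Resamplers and their capacity

A *resampler* $\mathcal A$ is any randomized map from $n$ pairs to $m$ pairs. Its error over a family $\mathcal P$ is

$$\operatorname{err}(\mathcal A,\mathcal P)=\sup_{P\in\mathcal P}\mathrm{TV}\big(\operatorname{Law}_P\mathcal A(D_n),\,(P^b)^m\big).$$

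This is the largest amount by which any probability statement about a balanced sample can change when the sample is replaced by $\mathcal A(D_n)$. Examples include balanced risk bounds for arbitrary learners and the coverage of confidence intervals.

A class of resamplers has *capacity* $m_n^*$ if, along sequences $m=m_n\to\infty$, its smallest error tends to $0$ when $m/m_n^*\to0$ and to $1$ when $m/m_n^*\to\infty$. Besides the class of all resamplers, we consider three subclasses.

- An **interpolating** resampler outputs only labels between the smallest and largest observed labels. This includes the sampler of [1], random over-sampling, and SMOTE for regression [3].
- A **feature-blind** resampler outputs pairs $(X_{i_j},U_j)$, where the indices $i_j$ and the new labels $U_j$ are chosen without looking at the features.
- A **generative over-sampler** uses the data and internal randomness, in any way, to choose a subset of the pairs and a distribution. It keeps that subset, draws the remaining pairs i.i.d. from that distribution, and outputs them in any order.

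## 3. Methodology

The algorithm has label scales $t\le\tau\le s\le s_0\le1/2$, feature bandwidths $h\le h_0$, a number of bags $B$, and a bag intensity $A\le1$. They are specified in Section 4.1. Throughout, $p_Y(y)\ge y^\kappa/L$ and $\lambda=n/(8L)$.

### 3.1. Under-sampling and relabeling

**The difficulty.** A balanced sample needs $m$ pairs per unit of label, while the data supply about $ny^\kappa$. Below $t\asymp(m/n)^{1/\kappa}$ there is a shortage of about $mt$ pairs, which selection cannot repair. We fill it by giving new labels to pairs whose labels are slightly larger.

**Standardizing the labels.** Divide $[0,1]$ into $\lceil n/\log^2n\rceil$ intervals of equal mass under $y^\kappa dy$. Draw a Poisson process of new labels with intensity $4\lambda y^\kappa$. Give each new label the feature vector of a different observed pair from the same interval, chosen at random.

Lemma A.1 shows that the result can be treated as a Poisson process with intensity $4\lambda y^\kappa p(x|y)$. This removes the unknown $p_Y$ from the problem.

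**Splitting.** Split this process at random into four equally likely parts. To *flatten* a part on $[l,r]$, keep each pair with label $y\in[l,r]$ with probability $(l/y)^\kappa$ and discard the rest. The resulting intensity is $\lambda l^\kappa p(x|y)$. We form:

- the *head*, flattened on $[t,1]$;
- the *donors*, flattened on $[\tau,2\tau]$, with expected number $N=\lambda\tau^{\kappa+1}$;
- the *pilot sample*, flattened on $[s_0,2s_0]$;
- $B$ independent *bags* on $[s,2s]$, each with intensity $A\,p(x|y)/(sh^d)$.

The bags are obtained by flattening, splitting and thinning the fourth part. This is possible provided that

$$AB\le\lambda s^{\kappa+1}h^d. \tag{3.1}$$

### 3.2. Neighbor-guided under-bagging

Each donor $(x,y)$ receives an independent label $u$, uniform on $[0,t]$. The pair $(x,u)$ would have exactly the right distribution if it were accepted with probability $(1+R)/2$, where

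$$R=\frac{p(x|u)}{p(x|y)}-1 .$$

Only the mean of a random acceptance probability affects the result. We therefore build a bounded estimate of $R$ with very small bias, and use fresh data for each donor.

**Extrapolation weights.** Partition $[0,1]^d$ into cubes of side $h$, and let $Q$ be the cube containing $x$. Let $\Pi$ be the reproducing kernel of the polynomials of degree less than $\alpha$, under the uniform distribution on $Q$. Let $\Lambda$ be the corresponding kernel for degree less than $\beta$ on $[s,2s]$. Both kernels are polynomials, so we may define

$$W_{x,y}(x',y')=\Pi(x,x')\Lambda(y,y'),\qquad y\in[0,2s],\quad (x',y')\in Q\times[s,2s].$$

Set $W_{x,y}=0$ outside this box. Define $W^0_{x,y}$ in the same way from $(h_0,s_0)$.

**Pilot estimates.** Put

$$\check p(x,y)=\frac1{\lambda s_0^{\kappa+1}h_0^d}\sum_{Z\in\text{pilot sample}}W^0_{x,y}(Z).$$

Let $\hat p$ and $\hat p_Q$ be $\check p(x,y)$ and $\operatorname{avg}_{Q\times[s,2s]}\check p$, respectively, clipped to $[1/L,L]$. Let $\hat R$ be $(\check p(x,u)-\check p(x,y))/\hat p$ clipped to $[-2L^2\tau,2L^2\tau]$. Finally, put

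$$\chi(b)=\frac{1-e^{-Ab}}b,\qquad \hat z=\chi(\hat p_Q)\,\hat p .$$

**One neighbor per decision.** Order the donors at random. The $i$-th donor in $Q$ consults bag $i$. If that bag has pairs with features in $Q$, choose one such pair $Z$ uniformly and set $V_u=W_{x,u}(Z)$ and $V_y=W_{x,y}(Z)$. Otherwise set $V_u=V_y=0$. Define

$$\Xi=\hat R+\frac{V_u-V_y-\hat R\,V_y}{\hat z}. \tag{3.2}$$

Different donors consult disjoint parts of the data.

> **Algorithm 1: NGU**
>
> **Input:** Data $D_n$ and output size $m$.
>
> 1. Standardize the labels.
> 2. Form the head, the donors, the pilot sample and the bags.
> 3. For each donor $(x,y)$, draw $u$ and add $(x,u)$ to a *pool* with probability $(1+\Xi)/2$.
> 4. Mark each of $m$ output positions as a tail position, independently with probability $t$.
> 5. Fill the tail positions from the pool and the others from the head, at random without replacement.
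>
> **Output:** The $m$ pairs. If a step runs out of pairs or bags, return $m$ copies of the first observation.

## 4. Theoretical results

**Definition 4.1.** For $r>0$, let $k=\lceil r\rceil-1$. A function belongs to $C^r_L$ if its partial derivatives of orders $0,\dots,k$ are bounded by $L$, and those of order $k$ are $(r-k)$-Hölder continuous with constant $L$.

**Assumption 4.2.** Fix $\alpha>0$, $\beta>1$, $\kappa>0$ and $L\ge2$. For all $x$ and $y$,

$$p_Y(y)\ge y^\kappa/L,\qquad 1/L\le p(x|y)\le L,\qquad p(\cdot|y)\in C_L^\alpha,\qquad p(x|\cdot)\in C_L^\beta .$$

Let $\mathcal P$ be the family of such distributions. Let $\mathcal P_0$ be the subfamily with the known label density $p_Y(y)=(\kappa+1)y^\kappa$.

### 4.1. The capacity of all resamplers

Write

$$q=\frac d\alpha,\qquad a=\frac{\kappa+1}\beta,\qquad v=\frac{(q-2)_+}{\kappa+4},\qquad \gamma=\frac{\beta(1+v)}{1+\beta v},\qquad m_n^*=n^{\frac{2\gamma+1}{2\gamma+1+\kappa}} .$$

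The parameters of NGU are determined by $\varepsilon$, $\eta$ and $B$ in the following table, with $w=v$.

| Regime | $\varepsilon$ | $\eta$ | $B$ |
|---|---|---|---|
| $q<2$ | $n^{-1/(2+a)}$ | $c_*$ | $\lceil2LNh^d\rceil$ |
| $q=2$ | $(C_*\log n/n)^{1/(2+a)}$ | $c_*$ | $\lceil2LNh^d\rceil$ |
| $q>2$ | $C_*n^{-1/(q+a-w)}$ | $\varepsilon^w$ | $\lceil q/w\rceil$ |

We set

$$s=\varepsilon^{1/\beta},\qquad h=1/\lceil\varepsilon^{-1/\alpha}\rceil,\qquad \tau=\eta s,\qquad A=C_1\eta,\qquad t=(2m/\lambda)^{1/\kappa}. \tag{4.1}$$

The pilot scales $s_0,h_0$ are defined like $s,h$, with $\varepsilon_0=n^{-1/(2+q+a)}$ in place of $\varepsilon$. The constants $C_1,c_*,C_*$ are fixed in the proof.

**Theorem 4.3.** *Let $m\to\infty$ and $m=o(m_n^*)$. If $d=2\alpha$, require $m=o(m_n^*/\log n)$. Then $\operatorname{err}(\mathrm{NGU},\mathcal P)\to0$.*

**Theorem 4.4.** *If $m/m_n^*\to\infty$, then every sequence of resamplers satisfies $\operatorname{err}(\mathcal A,\mathcal P_0)\to1$.*

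Thus, for $d\ne2\alpha$, the capacity is $m_n^*$ whether or not the label density is known.

The number $\gamma\in(1,\beta]$ measures how much label smoothness a resampler can use. It equals $\beta$ exactly when $d\le2\alpha$. Otherwise it is smaller than both $\beta$ and $1+1/v$, and it decreases to $1$ as $d\to\infty$.

The loss for $d>2\alpha$ cannot be detected by comparing two distributions. For $P,P'\in\mathcal P_0$, let $g=p(x|\cdot)-p'(x|\cdot)$. Taylor's theorem and the equivalence of norms on polynomials give $\int_0^rg^2\lesssim\int_r^{2r}g^2+r^{2\beta+1}$. Integrating over $x$ and taking $r=n^{-1/(2\beta+1+\kappa)}$ yields

$$H^2(P^b,P'^b)\lesssim n^{-\frac{2\beta+1}{2\beta+1+\kappa}}\big(1+nH^2(P,P')\big).$$

Pairwise comparison therefore suggests $\gamma=\beta$ in every dimension.

The actual obstruction is one-sided. If some features become rarer as the label increases, extrapolation requires making them more frequent in the tail. When most feature cells are empty, however, the absence of data in a cell is very weak evidence that those features are rare.

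### 4.2. The capacity of existing approaches

For $0\le w\le v$, define

$$\theta(w)=\frac{2(1+w)}{\max(q,2)+a-w},\qquad m_n[\theta]=n^{\frac{1+\kappa\theta}{1+\kappa}} . \tag{4.2}$$

The function $\theta(w)$ is strictly increasing. Since $\max(q,2)-v=2+(\kappa+3)v$, we have $\theta(v)=2\gamma/(2\gamma+1+\kappa)$, and hence $m_n^*=m_n[\theta(v)]$.

**Theorem 4.5.** *The following statements hold over $\mathcal P_0$.*

*(a) Interpolating resamplers have capacity $n^{1/(1+\kappa)}$.*

*(b) Feature-blind resamplers have capacity $n^{3/(3+\kappa)}$.*

*(c) Let $d>2\alpha$ and $v'=(q-4)_+/(\kappa+6)$. If $m/m_n[\theta(v')]\to\infty$, every sequence of generative over-samplers has error tending to $1$. If $d>4\alpha$, their capacity is exactly $m_n[\theta(v')]$.*

Each of these sizes is smaller than $m_n^*$ by a power of $n$, because $\gamma>1$ and, in (c), $v'<v$. Part (c) places no restriction on the generative model or its training. Its proof shows that an accurate generator must concentrate on few feature cells, so that its independent draws collide too often.

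### 4.3. Complexity analysis

Sorting the labels and grouping the features by occupied cell takes $O(n\log n)$ operations. The pilot estimate is a polynomial of fixed degree on each cell, so its coefficients are computed in one pass. Each decision (3.2) then needs a bounded number of lookups and arithmetic operations. For fixed $d,\alpha,\beta$, NGU takes expected time $O(n\log n)$ and space $O(n)$.

## 5. A numerical illustration

The table gives the exponent of $n$ in the capacity for $\alpha=1$ and $\beta=\kappa=2$. The entries are computed from the theorems.

| Class | $d=1$ | $d=5$ | $d=8$ | $d\to\infty$ |
|---|---|---|---|---|
| Interpolating | 0.333 | 0.333 | 0.333 | 0.333 |
| Generative over-samplers | not determined | 0.569 | 0.556 | 0.524 |
| Feature-blind | 0.600 | 0.600 | 0.600 | 0.600 |
| All resamplers, attained by NGU | 0.714 | 0.667 | 0.647 | 0.600 |

In the last three columns, even relabeling without looking at the features outperforms every generative over-sampler.

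## 6. Conclusions

For a power-law label tail and smooth conditional densities, we have determined how large a balanced sample can be produced. Under-sampling attains the optimum once it may move labels and consult neighboring features. Synthetic features are never needed for the optimal exponent, and adding i.i.d. synthetic pairs to the data cannot attain it when $d>2\alpha$.

These results concern guarantees valid for all downstream procedures. An estimator designed for one task may do better on that task. NGU also uses the parameters of Assumption 4.2. The logarithm at $d=2\alpha$ and the exact capacity of generative over-samplers for $d\le4\alpha$ remain open.

## References

1. Hang H, Wen H, Lin Z, (2025) Under-bagging nearest neighbors for long-tailed regression. *Big Data Inf Anal* 9: 231–264.
2. Yang Y, Zha K, Chen Y, Wang H, Katabi D, (2021) Delving into deep imbalanced regression, In: *International Conference on Machine Learning*, 11842–11851.
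3. Torgo L, Ribeiro RP, Pfahringer B, Branco P, (2013) SMOTE for regression, In: *Portuguese Conference on Artificial Intelligence*, 378–389.
4. Branco P, Torgo L, Ribeiro RP, (2017) SMOGN: A pre-processing approach for imbalanced regression, In: *First International Workshop on Learning with Imbalanced Domains*, 36–50.
5. Shahbazi S, Mohammadi H, Afsharchi M, (2026) DADIR: Density-aware data-level imbalanced regression framework. arXiv:2607.17178.
6. Chatterji NS, Haque S, Hashimoto T, (2022) Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.
7. Xia E, Klusowski JM, (2026) Classification imbalance as transfer learning. arXiv:2601.10630.
8. Lyu P, Ma Z, Zhang L, Zhang AR, (2025) Bias-corrected data synthesis for imbalanced learning. arXiv:2510.26046.
9. Gogolashvili D, Importance weighting correction of regularized least-squares for target shift. arXiv:2210.09709.
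10. Liu RR, Guo ZC, (2026) Learning under target shift: Optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785.
11. Mou W, Ding P, Wainwright MJ, Bartlett PL, (2023) Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
12. Le Cam L, (1964) Sufficiency and approximate sufficiency. *Ann Math Stat* 35: 1419–1455.
13. Axelrod B, Garg S, Sharan V, Valiant G, (2019) Sample amplification: Increasing dataset size even when learning is impossible. arXiv:1904.12053.
14. Axelrod B, Garg S, Han Y, Sharan V, Valiant G, (2022) On the statistical complexity of sample amplification. arXiv:2201.04315.
15. Portier F, Truquet L, Yamane I, (2023) Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969.
16. Keane MS, O'Brien GL, (1994) A Bernoulli factory. *ACM Trans Model Comput Simul* 4: 213–219.
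17. Bickel PJ, Klaassen CAJ, Ritov Y, Wellner JA, (1993) *Efficient and Adaptive Estimation for Semiparametric Models*, Johns Hopkins University Press.
18. Azadi S, Olsson C, Darrell T, Goodfellow I, Odena A, (2019) Discriminator rejection sampling, In: *International Conference on Learning Representations*.
19. Goldreich O, Ron D, (2000) On testing expansion in bounded-degree graphs. *Electron Colloq Comput Complex*, TR00-020.
20. Brown LD, Zhang CH, (1998) Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann Stat* 26: 279–287.

## Appendices

## A. Error analysis

### A.1. Error analysis for NGU

All bounds in this subsection are uniform over $\mathcal P$.

**Lemma A.1.** *The standardized sample is within $o(1)$ in total variation of a Poisson process with intensity $4\lambda y^\kappa p(x|y)$.*

We may therefore assume that the standardized sample is exactly this process. The head, donors, pilot sample and bags are then independent Poisson processes.

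For the next three results, assume (4.1) and

$$t\le\tau,\qquad \eta\le1,\qquad A\le1,\qquad \varepsilon_0^2\le\varepsilon\le\varepsilon_0 . \tag{A.1}$$

Write $\tilde p(x,y)=\operatorname{avg}_{Q\times[s,2s]}(W_{x,y}\,p)$ and $p_Q=\operatorname{avg}_{Q\times[s,2s]}p$, where $p$ denotes the conditional density.

**Lemma A.2.** *For $y\le2s$, we have $|W_{x,y}|\lesssim1$ and $|\tilde p(x,y)-p(x|y)|\lesssim\varepsilon$. For $u,y\le2\tau$, we have $|W_{x,u}-W_{x,y}|\lesssim\tau/s$ and*

$$\big|\tilde p(x,u)-\tilde p(x,y)-p(x|u)+p(x|y)\big|\lesssim(\tau/s)\varepsilon .$$

*The same statements hold at the pilot scales $(h_0,s_0,\varepsilon_0)$.*

**Lemma A.3.** *For fixed $x$ and $u,y\le2\tau$,*

$$\|\hat p-p(x|y)\|_4+\|\hat p_Q-p_Q\|_4\lesssim\varepsilon_0,\qquad \|\hat R-R\|_4\lesssim\eta\varepsilon_0 .$$

Let $G$ be $P^b$ conditioned on $Y\le t$, and put $\delta=\eta\varepsilon$.

**Proposition A.4.** *If $C_1$ and $n$ are large enough, then $|\Xi|\le1/2$. Suppose that infinitely many independent bags are available. Given the pilot sample, the pool consists of a Poisson number, with mean at least $N/4$, of i.i.d. draws from a distribution $\hat G$ on $[0,1]^d\times[0,t]$. Moreover,*

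$$\mathbb EH^2(\hat G,G)\lesssim\delta^2 .$$

**Proposition A.5.** *Suppose that a pool independent of the head has the properties in Proposition A.4, for some $N$ and $\delta$. Let $m,N\to\infty$, $t\to0$, $mt=o(N)$ and $mt\delta^2\to0$. Then Steps 4 and 5 have error $o(1)$. If also $(mt)^2=o(N)$, the same holds when the pool is sampled with replacement.*

### A.2. Error analysis for arbitrary resamplers

The first obstruction is a lack of information about the tail.

**Proposition A.6.** *If $m/n^{(2\beta+1)/(2\beta+1+\kappa)}\to\infty$, every sequence of resamplers has error over $\mathcal P_0$ tending to $1$.*

For the second obstruction, let $q>2$, $w\in\{v,v'\}$ and $\theta=\theta(w)$, and suppose that $m/m_n[\theta]\to\infty$. The following parameters are used only in the lower bounds.

**Scales.** Put $\omega=\log\min(n,m/m_n[\theta])$ and

$$\varepsilon=\omega^{-1}n^{-1/(q+a-w)},\qquad s=\varepsilon^{1/\beta},\qquad h=1/\lfloor\varepsilon^{-1/\alpha}\rfloor,\qquad J=h^{-d},$$

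$$\eta=\varepsilon^w/2,\qquad \tau=\eta s,\qquad \delta=\eta\varepsilon,\qquad N=n\tau^{\kappa+1},\qquad M=\omega\delta^{-2},\qquad t=M/m .$$

**Lemma A.7.** *We have*

$$ns^{\kappa+1}/J=o(\eta),\qquad M+N=o(J),\qquad N=o(M^2),\qquad nt^{\kappa+1}=o(M),\qquad t=o(\tau).$$

*If $w=v$, then also $N=o(M)$.*

**The hard family.** Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Define

$$g(y)=c_1\varepsilon\,(\eta-y/s)\,\zeta(y/s).$$

Then $|g|\le c_1\varepsilon$, the function $g$ vanishes beyond $s$, and

$$g\ge c_1\delta/2\ \text{ on }[0,\tau/2],\qquad 0\le g\le c_1\delta\ \text{ on }[0,\tau],\qquad g\le0\ \text{ on }[\tau,1]. \tag{A.2}$$

Fix a smooth function $\psi:[0,1]^d\to[0,1]$, supported in the interior, with integral $c_\psi>0$. Let $\psi_j$ be its rescaled copy on the $j$-th cube $Q_j$ of side $h$, so that $\int\psi_j=c_\psi/J$. For independent uniform signs $\sigma_1,\dots,\sigma_J$ with average $\bar\sigma$, put

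$$f_\sigma=\sum_j\sigma_j\psi_j,\qquad p_\sigma(x|y)=1+g(y)\big(f_\sigma(x)-c_\psi\bar\sigma\big).$$

The perturbation integrates to zero in $x$. It has amplitude $O(c_1\varepsilon)$ and varies on the scales $h$ and $s$, where $\varepsilon=s^\beta\le h^\alpha$. For a small constant $c_1$, it therefore defines $P_\sigma\in\mathcal P_0$ with $1/2\le p_\sigma\le2$.

**The test.** For a list of $m$ pairs, let $k_j$ count those in $Q_j\times[0,t]$. Put

$$S=\sum_jk_j\sigma_j,\qquad \mathcal C=\sum_j\binom{k_j}2 .$$

By Lemma A.7, we can choose $\rho$ with

$$\max(1,M^2/J)=o(\rho),\qquad \rho=o\big(\min(M,M^2/N)\big). \tag{A.3}$$

With $c_2=c_1c_\psi/4$, define

$$E=\Big\{\sum_jk_j\le2M,\quad \mathcal C\le\rho,\quad S\ge c_2\delta M\Big\}.$$

For large $n$, the first two conditions imply $\sum_jk_j^2\le3M$. All probabilities below include the randomness of $\sigma$.

**Lemma A.8.** *For a sample from $(P_\sigma^b)^m$, the event $E$ holds whp.*

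Given $\sigma$, let $\Phi$ be a Poisson process with intensity $2n\,p_Y(y)(1+g(y)f_\sigma(x))$. Let $N_j$ count its points in $Q_j\times[0,\tau]$.

**Lemma A.9.** *Replacing $D_n$ by $n$ distinct, randomly chosen points of $\Phi$ changes the joint law of $\sigma$ and the output by $o(1)$ in total variation. After this replacement, $\mathbb E\sum_jN_j^2\lesssim N$. Moreover, there is a constant $c_3>0$ such that every resampler satisfies*

$$\mathbb P\Big(E\cap\Big\{\sum_jk_jN_j<c_3M\Big\}\Big)\to0 .$$

To pass the test, a resampler must therefore put many of its tail pairs into cells that already contain a very small label.

## B. Proofs

### B.1. Proofs related to Section A.1

*Proof of Lemma A.1.* Let $K=\lceil n/\log^2n\rceil$. In each interval, the number of new labels is Poisson with mean

$$\mu=\frac{n}{2L(\kappa+1)K}\asymp\log^2n .$$

The number of observed labels is binomial with mean at least $2\mu$. Compare both counts with $3\mu/2$. Chernoff's inequality bounds the probability of any shortage by $2Ke^{-c\mu}=o(1)$.

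Condition on all labels and on the assignment. The assigned features are independent, and

$$H^2\big(p(\cdot|y),p(\cdot|y')\big)\le L^3|y-y'|^2 .$$

Let $\ell_1,\dots,\ell_K$ be the interval lengths. Their sum is $1$ and their maximum is $K^{-1/(\kappa+1)}$. The expected squared Hellinger distance to features drawn at the new labels is thus at most

$$L^3\mu\sum_i\ell_i^2\le L^3\mu K^{-1/(\kappa+1)}\to0 .\qquad\square$$

*Proof of Lemma A.2.* Rescaling to $[0,1]^d$ and $[1,2]$ shows that $|\Pi|\lesssim1$, $|\Lambda|\lesssim1$ and $|\partial_y\Lambda|\lesssim1/s$ for $y\in[0,2s]$. This gives the bounds on $W$.

Let $T$ be the Taylor polynomial of $p(x|\cdot)$ at $0$, of degree $\lceil\beta\rceil-1$. Then $|p(x|y)-T(y)|\lesssim y^\beta$. Since $\Pi$ reproduces Taylor polynomials in $x$, for $y'\in[s,2s]$ we have

$$\operatorname{avg}_Q\big(\Pi(x,\cdot)\,p(\cdot|y')\big)=p(x|y')+O(h^\alpha)=T(y')+r(y'),\qquad |r|\lesssim\varepsilon .$$

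Since $\Lambda$ reproduces $T$, it follows that

$$\tilde p(x,y)=T(y)+\operatorname{avg}_{[s,2s]}\big(\Lambda(y,\cdot)\,r\big).$$

This proves the first bias bound. Subtracting the identities at $u$ and $y$ bounds the second bias by a constant times $(\tau/s)\varepsilon+\tau^\beta$. Finally, $\tau^\beta\le(\tau/s)s^\beta=(\tau/s)\varepsilon$. The argument at the pilot scales is identical. $\square$

*Proof of Lemma A.3.* Let $n_0=\lambda s_0^{\kappa+1}h_0^d\asymp\varepsilon_0^{-2}$. A pilot box has expected count at most $Ln_0$. The fourth central moment of a Poisson sum of a function $f$ is $\int f^4+3(\int f^2)^2$, with integrals taken against the intensity. A centered sum over one box, divided by $n_0$, therefore has $L^4$ norm $O(\varepsilon_0\sup|f|)$.

Apply this to $W^0_{x,y}$ and to $W^0_{x,u}-W^0_{x,y}$, and add the biases from Lemma A.2. This gives

$$\|\check p(x,y)-p(x|y)\|_4\lesssim\varepsilon_0\qquad(y\le2s_0),$$

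$$\|\check p(x,u)-\check p(x,y)-p(x|u)+p(x|y)\|_4\lesssim(\tau/s_0)\varepsilon_0\qquad(u,y\le2\tau).$$

Minkowski's inequality extends the first bound to the average over $Q\times[s,2s]$. Clipping cannot increase any error, since $p,p_Q\in[1/L,L]$ and $|R|\le2L^2\tau$. Because $|p(x|u)-p(x|y)|\le2L\tau$, dividing by $\hat p$ gives

$$\|\hat R-R\|_4\lesssim(\tau/s_0)\varepsilon_0+\tau\varepsilon_0\lesssim\eta\varepsilon_0 .\qquad\square$$

*Proof of Proposition A.4.* We have $\chi(b)=\int_0^Ae^{-rb}\,dr$. Hence, on $[1/L,L]$,

$$Ae^{-L}\le\chi\le A,\qquad |\chi'|\le A. \tag{B.1}$$

Lemma A.2 now gives $|\Xi|\le2L^2\tau+C\eta/A$, with $C$ independent of $C_1$. Take $C_1\ge4C$ and $n$ large to obtain $|\Xi|\le1/2$.

A bag has a Poisson number of pairs in $Q\times[s,2s]$, with mean $Ap_Q$. Given that this number is positive, the selected pair has density $p/p_Q$ with respect to the uniform distribution on the box. Thus

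$$\mathbb EV_y=\chi(p_Q)\tilde p(x,y),\qquad \mathbb EV_u=\chi(p_Q)\tilde p(x,u).$$

Let $\bar\Xi$ be the mean of $\Xi$ given $(x,y,u)$ and the pilot sample, and put $z=\chi(p_Q)p(x|y)$. By Lemma A.2 and (B.1),

$$\bar\Xi-R=\Big(\frac z{\hat z}-1\Big)(R-\hat R)+O(\eta\varepsilon).$$

Also by (B.1), $|z/\hat z-1|\lesssim|\hat p-p(x|y)|+|\hat p_Q-p_Q|$. Lemma A.3 and the Cauchy–Schwarz inequality give, for every $(x,y,u)$,

$$\|\bar\Xi-R\|_2\lesssim\eta\varepsilon_0^2+\eta\varepsilon\lesssim\delta. \tag{B.2}$$

Different donors use different combinations of cube and bag, and the corresponding Poisson processes are independent. Given the pilot sample, the new labels and the decisions are therefore independent marks on the donor process. The pool is consequently a Poisson process with intensity

$$\frac N{2t}\big(p(x|u)+\xi(x,u)\big),\qquad \xi(x,u)=\operatorname{avg}_{y\in[\tau,2\tau]}\big[p(x|y)(\bar\Xi-R)\big].$$

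Its expected size is at least $N/4$.

For a nonnegative function $f$ with positive integral and a density $f_0$, we have

$$H\Big(\frac f{\int f},f_0\Big)\le2\,\|\sqrt f-\sqrt{f_0}\|_{L^2},\qquad (\sqrt f-\sqrt{f_0})^2\le\frac{(f-f_0)^2}{f_0}.$$

Apply these with $f=(p+\xi)/t$ and $f_0=p/t$ to get $H^2(\hat G,G)\le4L\operatorname{avg}_{[0,1]^d\times[0,t]}\xi^2$. Now take expectations and use (B.2). $\square$

*Proof of Proposition A.5.* The head consists of a Poisson number, with mean $2m(1-t)$, of i.i.d. pairs from $G'=P^b(\cdot\,|\,Y>t)$. It has at least $m$ pairs whp. The pool has at least $N/8$ pairs whp, while the expected number of tail positions is $mt=o(N)$. So whp there is no shortage.

Given the pilot sample, extend both collections to infinite i.i.d. sequences. This couples the output, outside the shortage event, with $m$ i.i.d. draws from $t\hat G+(1-t)G'$. Since $P^b=tG+(1-t)G'$ and the components have disjoint supports, the error is at most

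$$\big(mt\,\mathbb EH^2(\hat G,G)\big)^{1/2}+o(1)=o(1).$$

Sampling with and without replacement can be coupled to agree unless an index is repeated. That event has probability $O((mt)^2/N)+o(1)$. $\square$

### B.2. Proofs related to Section A.2

*Proof of Proposition A.6.* Choose $r\to0$ with $nr^{2\beta+1+\kappa}\to0$ and $mr^{2\beta+1}\to\infty$. Let $\phi(x)=x_1-1/2$ and fix an integer $K$. For a small constant $c$, the densities

$$p_k(x|y)=1+c\,(k/K)\,r^\beta\zeta(y/r)\phi(x),\qquad k=0,\dots,K,$$

define distributions $P_k\in\mathcal P_0$. We have $nH^2(P_k,P_0)\lesssim nr^{2\beta+1+\kappa}\to0$. All the output laws are therefore within $o(1)$ of the output law under $P_0$.

For $k\ne l$, however, $mH^2(P_k^b,P_l^b)\gtrsim K^{-2}mr^{2\beta+1}\to\infty$. Hence there are disjoint events $E_1,\dots,E_K$ with $(P_k^b)^m(E_k)\to1$. The output law under $P_0$ gives one of them probability at most $1/K$. The error is thus at least $1-1/K-o(1)$, and $K$ is arbitrary. $\square$

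*Proof of Lemma A.7.* Since $J\asymp\varepsilon^{-q}$,

$$ns^{\kappa+1}/J\asymp n\varepsilon^{a+q}=\omega^{-(q+a-w)}\varepsilon^w=o(\eta).$$

Consequently $N=o(J)$ and

$$N\asymp\omega^{-(q+a-w)}\,\varepsilon^{-(q-(\kappa+2)w)} .$$

The inequalities $v'\le w\le v$ imply

$$2(1+w)\le q-(\kappa+2)w\le4(1+w),$$

with equality on the left when $w=v$. As $\delta\asymp\varepsilon^{1+w}$, we obtain $N=o(\delta^{-4})=o(M^2)$, and $N=o(M)$ when $w=v$. We also obtain $N\gtrsim\omega^{-C}n^\theta$.

Next, $2(1+w)<q$ and $\omega\le\log n$ give $M=o(J)$.

Finally, $n^\theta\le M\lesssim\omega^Cn^\theta$, and

$$nt^{\kappa+1}=n^\theta\Big(\frac M{n^\theta}\cdot\frac{m_n[\theta]}m\Big)^{\kappa+1}.$$

The ratio $m/m_n[\theta]$ grows faster than every power of $\omega$. Therefore $nt^{\kappa+1}=o(\min(M,N))$, which also gives $t=o(\tau)$. $\square$

*Proof of Lemma A.8.* The count $\sum_jk_j$ is binomial with mean $M\to\infty$, so it is at most $2M$ whp. Each set $Q_j\times[0,t]$ has probability at most $2t/J$. Thus $\mathbb E\mathcal C\le4M^2/J=o(\rho)$, and Markov's inequality applies.

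Direct integration gives

$$\mathbb E[S\mid\sigma]=m\int_0^t\big(\bar\sigma+c_\psi(1-\bar\sigma^2)g(y)\big)\,dy,\qquad \operatorname{Var}(S\mid\sigma)\le M .$$

Here $\bar\sigma=O_{\mathbb P}(J^{-1/2})=o_{\mathbb P}(\delta)$, because $\delta^{-2}\le M=o(J)$. By (A.2) and $t\le\tau/2$, the conditional mean is at least $(2c_2-o_{\mathbb P}(1))\delta M$. Since $M\delta^2\to\infty$, Chebyshev's inequality completes the proof. $\square$

*Proof of Lemma A.9.* A Poisson process with intensity $2np_Yp_\sigma$ has at least $n$ points whp, and then supplies an exact sample from $P_\sigma^n$. Its squared Hellinger distance from $\Phi$ is at most $Cns^{\kappa+1}\varepsilon^2\bar\sigma^2$. Since $\mathbb E\bar\sigma^2=1/J$, the expectation tends to zero by Lemma A.7. This justifies the replacement.

Given $\sigma$, each $N_j$ is Poisson with mean at most $4N/J=o(1)$. Hence $\mathbb E\sum_jN_j^2\lesssim N$.

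The likelihood of $\Phi$ factorizes over the cubes. Given $\Phi$, the signs are therefore independent, with log-odds

$$\ell_j=\sum_{(x,y)\in\Phi}\log\frac{1+g(y)\psi_j(x)}{1-g(y)\psi_j(x)}-4n\iint g(y)\psi_j(x)p_Y(y)\,dx\,dy .$$

By (A.2), points with $y>\tau$ contribute nonpositive terms. Each of the $N_j$ other points in $Q_j$ contributes at most $4c_1\delta$. The integral term has absolute value at most $4c_1\varepsilon ns^{\kappa+1}/J=o(\delta)$. We obtain the one-sided bound

$$\mathbb E[\sigma_j\mid\Phi]=\tanh(\ell_j/2)\le2c_1\delta N_j+o(\delta), \tag{B.3}$$

uniformly in $j$ and $\Phi$.

Given $\Phi$, the output is independent of $\sigma$, so conditioning on it does not change the posterior. Put $c_3=c_2/(8c_1)$. Condition on $\Phi$ and on an output such that

$$\sum_jk_j\le2M,\qquad \mathcal C\le\rho,\qquad \sum_jk_jN_j<c_3M .$$

By (B.3), the conditional mean of $S$ is at most $c_2\delta M/2$ for large $n$. Its conditional variance is at most $\sum_jk_j^2\le3M$. The conditional probability that $S\ge c_2\delta M$ is thus at most $12/(c_2^2\delta^2M)\to0$. $\square$

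### B.3. Proofs related to Section 4

For $t=(2m/\lambda)^{1/\kappa}$ and any $\theta$, we have

$$mt\asymp n^\theta\big(m/m_n[\theta]\big)^{1+1/\kappa}. \tag{B.4}$$

*Proof of Theorem 4.3.* Fix $C_1$ as in Proposition A.4. We first check (3.1), and that whp no cube has more than $B$ donors. The donor count in a cube is Poisson with mean at most $\mu=LNh^d$.

*Case $q>2$.* We have

$$\lambda s^{\kappa+1}h^d\ge c\,n\varepsilon^{a+q}=c\,C_*^{q+a-w}\eta,$$

with $c$ independent of $C_*$. Since $B$ is constant, (3.1) holds for large $C_*$. Moreover, $\mu\asymp\varepsilon^{(\kappa+2)w}$. The probability that some cube has more than $B$ donors is at most $h^{-d}\mu^{B+1}\to0$. We also have

$$N\asymp\varepsilon^{-(q-(\kappa+2)w)},\qquad \delta^{-2}=\varepsilon^{-2(1+w)}\asymp n^{\theta(w)}. \tag{B.5}$$

For $w=v$, this gives $N\asymp\delta^{-2}$.

*Case $q\le2$.* Here $\mu\to\infty$, so

$$AB\le3C_1\eta\mu=3C_1L\eta^{\kappa+2}\lambda s^{\kappa+1}h^d .$$

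A small $c_*$ ensures (3.1), $\eta\le1$ and $A\le1$. The probability that some cube has more than $B$ donors is at most $h^{-d}e^{-\mu/3}$.

If $q<2$, then $\mu\asymp\varepsilon^{q-2}$ is a positive power of $n$, and this probability tends to zero. If $q=2$, then $\mu\ge cC_*\log n$, and the same holds for large $C_*$. In both cases $N\gtrsim\delta^{-2}$. Also $\delta^{-2}\asymp n^{\theta(v)}$ if $q<2$, and $\delta^{-2}\asymp(n/\log n)^{\theta(v)}$ if $q=2$.

*Conclusion.* In every case, (B.4) and the hypothesis on $m$ give $mt\delta^2\to0$ and $mt=o(N)$. Since $\lambda t^{\kappa+1}=2mt$ and $\lambda\tau^{\kappa+1}=N$, we have $t=o(\tau)$.

Further, $\varepsilon=n^{-1/F+o(1)}$ with $F=\max(q,2)+a-w$. Since $w\le(q-2)_+/4$,

$$F<2+q+a<2F .$$

Thus $\varepsilon_0^2\le\varepsilon\le\varepsilon_0$, and (A.1) holds for large $n$. The algorithm agrees whp with its version having infinitely many bags. Lemma A.1 and Propositions A.4 and A.5 finish the proof. $\square$

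*Proof of Theorem 4.4.* If $q\le2$, then $\gamma=\beta$ and Proposition A.6 applies.

If $q>2$, use Section A.2 with $w=v$ and run the resampler on $\Phi$. On $E$, the Cauchy–Schwarz inequality gives

$$\sum_jk_jN_j\le\sqrt{3M}\Big(\sum_jN_j^2\Big)^{1/2}=O_{\mathbb P}(\sqrt{MN})=o_{\mathbb P}(M).$$

By Lemma A.9, the output satisfies $E$ with probability $o(1)$, also when the resampler is run on $D_n$. By Lemma A.8, a balanced sample satisfies $E$ whp. The total variation distance, averaged over $\sigma$, therefore tends to $1$. $\square$

*Proof of Theorem 4.5.* Over $\mathcal P_0$, standardization can be replaced by keeping a Poisson number of observations, with mean $4\lambda/(\kappa+1)\le n/4$. This changes no pair and has error $o(1)$. All constructions below use this replacement.

*(a)* If $m=o(n^{1/(1+\kappa)})$, then $mt\to0$ by (B.4). Returning $m$ head pairs has error at most $mt+o(1)$.

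Conversely, if $m/n^{1/(1+\kappa)}\to\infty$, choose $r$ with $mr\to\infty$ and $nr^{\kappa+1}\to0$. Whp, a balanced sample has a label below $r$, while the data, and hence the output, have none.

*(b)* Let $\tau=n^{-1/(\kappa+3)}$, so that $m_n[2/(\kappa+3)]=n^{3/(\kappa+3)}=\tau^{-3}$.

Suppose that $m=o(\tau^{-3})$, and accept every donor. This resampler is feature-blind. We have $N\asymp\tau^{-2}$, and (B.4) gives $mt=o(\tau^{-2})$, so $t=o(\tau)$. Since $p(x|\cdot)$ is Lipschitz, the pool distribution satisfies $H^2(\hat G,G)\lesssim\tau^2$. Proposition A.5 applies with $\delta=\tau$.

Conversely, let $m\tau^3\to\infty$. Take $p(x|y)=1+cy\phi(x)$, with $\phi(x)=x_1-1/2$ and $c$ small. Then $\mathbb E[\phi(X)\mid Y=y]=c'y$ with $c'=c/12$. By Chebyshev's inequality, a balanced sample has the following properties whp:

- its features are distinct;
- at least $m\tau/2$ of its labels are at most $\tau$;
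- the average of $\phi$ over these pairs is at most $c'\tau$.

For a feature-blind resampler, condition on the original labels and on all $(i_j,U_j)$. Suppose that the indices are distinct and that the second property holds. Whp, only $o(m\tau)$ original labels lie below $2\tau$, because $n\tau^{\kappa+1}=\tau^{-2}=o(m\tau)$. The average in the third property then has conditional mean at least $(2-o(1))c'\tau$ and variance $O(1/(m\tau))=o(\tau^2)$. The output therefore has all three properties with probability $o(1)$.

*(c)* For the lower bound, use Section A.2 with $w=v'$ and run the over-sampler on $\Phi$. We split $\sum_jk_jN_j$ into the contributions of kept and synthetic pairs.

Let $N_j'$ count the points of $\Phi$ in $Q_j\times[0,t]$. The kept pairs contribute at most $\sum_jN_j'N_j$. The expectation of this sum is at most $4nt^{\kappa+1}(1+4N/J)=o(M)$.

Now condition on $\Phi$, the kept subset and the fitted distribution. Let $\mu_j$ be the expected number of synthetic pairs in $Q_j\times[0,t]$, and put $T=\sum_j\mu_j^2$.

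On $\{T\le8\rho\}$, the synthetic contribution has conditional mean

$$\sum_j\mu_jN_j\le\sqrt{8\rho}\Big(\sum_jN_j^2\Big)^{1/2}=O_{\mathbb P}(\sqrt{\rho N})=o_{\mathbb P}(M),$$

by (A.3). Markov's inequality and Lemma A.9 give $\mathbb P(E\cap\{T\le8\rho\})\to0$.

On $\{T>8\rho\}$, let $\mathcal C'\le\mathcal C$ count the collisions among synthetic pairs. There are at least two such pairs and they are i.i.d., so $\mathcal C'$ has conditional mean between $T/4$ and $T/2$. Collision indicators with no common index are independent. The conditional variance is therefore at most

$$T/2+\sum_j\mu_j^3\le T/2+T^{3/2}.$$

By Chebyshev's inequality, the conditional probability that $\mathcal C'\le\rho$ is $O(T^{-1/2})=O(\rho^{-1/2})=o(1)$. Hence $\mathbb P(E)\to0$, and Lemma A.8 shows that the error tends to $1$.

For attainment, let $q>4$ and $m=o(m_n[\theta(v')])$. Build the pool with the parameters of Section 4.1, using $w=v'>0$. Since $q-(\kappa+2)v'=4(1+v')$, formula (B.5) gives $N\asymp\delta^{-4}$. By (B.4), $mt=o(\delta^{-2})$, so $mt=o(N)$ and $(mt)^2=o(N)$. The checks of (3.1), (A.1) and the number of bags in the proof of Theorem 4.3 apply unchanged.

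Keep the required head pairs and draw the tail pairs i.i.d. from the uniform distribution on the pool. This is a generative over-sampler, and its error tends to zero by Proposition A.5. $\square$
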